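# The Communication Cost of Reproducing the Oracle Support Vector Machine on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** The strong oracle property asks a distributed support vector machine (SVM) to return the estimator fitted to the $q$ relevant features of all $N$ observations. We study how closely any communication protocol can approach this target. We use a Gaussian discriminant model, fitted without intercept, with $N^{c_0}\le q\le N^{c_1}$ and $0<c_0\le c_1<1/2$. Every protocol with $T$ rounds and a budget of $B\ge q\log N$ bits, where $TB=o(q^2)$, misses the oracle estimator by at least a constant times $q/(NT\log^3N)$ with probability tending to one. Messages and local computations are unrestricted, and the support and the distribution may be known. With $m$ machines, a known support and a sufficiently large polylogarithmic number of rounds, the optimal error therefore stays at $q/N$ for all budgets between $mq$ and $q^2$, up to logarithmic factors. For $\log^3N\le T\le q$ and $B\ge(q^2+mq)\log^4N$, it is $\exp\{-\Theta(TB/q^2)\}$. The main tool is a multi-round lower bound for intersecting two random subspaces, derived from a sharp inequality of integral geometry.

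**Keywords:** distributed learning; support vector machine; strong oracle property; communication complexity; Busemann–Straus–Grinberg inequality

**MSC:** 62H30; 68Q11; 68W15

## 1. Introduction

The SVM is a standard method for binary classification. When only $q$ of $p$ features are relevant, its natural benchmark is the oracle estimator, which minimizes the hinge loss over those $q$ features. On one machine, a folded concave penalty and the local linear approximation algorithm can return this estimator exactly [1]. Such exact agreement is called the strong oracle property [2].

For data stored on $m$ machines, most work aims at the statistical accuracy of the pooled estimator. Lian and Fan [3] averaged debiased estimators, and Wang et al. [4] used several rounds with a smoothed loss. Wang, Zhang and Li [5] recently analyzed a robust multi-round sparse SVM. Zhou and Shen [6] set a more ambitious goal. They applied the surrogate likelihood of Jordan et al. [7] to the unsmoothed hinge loss, at a cost of $O(mp)$ numbers per round. Their Theorems 2 and 3 state that the pooled oracle estimator is a local minimizer of the penalized surrogate, and that two iterations from a suitable starting point find it. This raises the question of how much communication is needed to reproduce that estimator.

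Existing lower bounds do not answer it. The bounds of [8] for Gaussian mean estimation and of [9] for distributed optimization are linear in the dimension, up to logarithms. Quadratic bounds for linear systems, regression and linear programs concern worst-case inputs [10,11]. Arjevani and Shamir [12] proved a quadratic bound for one round, while their multi-round bounds restrict the form of the iterates. The bounds of [13,14] allow only matrix–vector products. The closest result is that of Dagan, Kur and Shamir [15], who showed that finding an approximate null vector of a Gaussian matrix in one pass requires quadratic memory.

In this paper, we prove a lower bound for arbitrary interactive protocols on independent, identically distributed data with a well-conditioned population Hessian. We first show that two parties who exchange $R=o(q/\log q)$ messages need $\Omega(q^2/R)$ bits to locate the line in which two random subspaces of $\mathbb R^q$ of comparable dimensions meet. We then find this problem inside the SVM, among the $q$ observations that lie exactly on the margin. To our knowledge, neither bound was known.

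The geometric inequality is due to Busemann and Straus [16] and Grinberg [17]; see also [18]. We convert it to an entropy inequality by the duality described in [19], and combine it with the comparison of internal and external information from [20]. Radon transforms were used in communication complexity, in a different way, by Klartag and Regev [21]. Our conditioning on the empirical minimizer is an elementary form of the Kac–Rice method; see [22].

Section 2 specifies the model. Section 3 proves the lower bounds, Section 4 gives the corresponding protocols, and Section 5 concludes.

## 2. Problem Formulation

Each of $m$ machines holds $n$ independent observations, and $N=mn$. The first machine is the master. We use the following assumptions.

(**A1**) The label $y$ is uniform on $\{-1,1\}$ and $x\mid y\sim\mathcal N(y\mu,\mathrm{Id}_p)$, where $\|\mu\|=1$ and $\mu$ has support $\{1,\dots,q\}$.

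(**A2**) We have $m\ge2$ and $N^{c_0}\le q\le N^{c_1}$, for fixed $0<c_0\le c_1<1/2$.

Let $z_j\in\mathbb R^q$ consist of the first $q$ coordinates of $y_jx_j$. Regarding $\mu$ as a vector in $\mathbb R^q$, we have $z_j\sim\mathcal N(\mu,\mathrm{Id})$. Let $Z$ have rows $z_j^{\mathrm T}$, and let $Z_J$ be its submatrix with rows in $J$. The oracle estimator is

$$
\hat\beta=\arg\min_{\beta\in\mathbb R^q}F(\beta),\qquad F(\beta)=\sum_{j=1}^N(1-z_j^{\mathrm T}\beta)_+ .
$$

Its population counterpart is $\beta_0$. As in [5], but unlike [6], we fit no intercept; the population intercept is zero in this model.

A **$(T,B)$-protocol** has $T$ rounds. In each round the master broadcasts a bit string and every other machine replies with one. A message may be any measurable function of the sender's data, earlier messages and random seeds. Messages are prefix-free and their total length is at most $B$, with a broadcast counted once. Finally, the master outputs $b\in\mathbb R^q$. The support is known, and in the lower bounds $\mu$ may be known too.

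Write $\ell=\log N$. Positive constants $c,C$ depend at most on $c_0,c_1$. "With high probability" means with probability tending to one as $N\to\infty$. Gaussian norm bounds and a union bound give, with high probability,

$$
\max_j\|z_j\|\le2\sqrt q,\quad \max_j|z_j^{\mathrm T}\mu|\le C\sqrt\ell,\quad \|Z\|^2\le CN,\quad \|Z_J\|^2\le C(q+|J|\ell)\ \text{ for all }J. \tag{1}
$$

We write $D$, $H$ and $I$ for relative entropy, entropy and mutual information. The Donsker–Varadhan inequality is $\mathrm E_P\varphi\le D(P\|Q)+\log\mathrm E_Qe^\varphi$. If $P$ is concentrated on $G$, taking $\varphi=\log(dQ/dQ')$ on $G$ and $-\infty$ elsewhere gives

$$
D(P\|Q')\le2D(P\|Q)+\log\int_G\frac{dQ}{dQ'}\,dQ. \tag{2}
$$

## 3. Lower Bounds for Arbitrary Protocols

### 3.1. Intersecting Two Random Subspaces

Let $\sigma_E$ be the uniform law on the lines through the origin in a subspace $E$, and put $\sigma=\sigma_{\mathbb R^q}$. Let $\lambda_k$ be the uniform law on the $k$-dimensional subspaces of $\mathbb R^q$.

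Two parties hold inputs $(X_1,X_2)\sim P$. The input $X_a$ determines a subspace $E_a$ of dimension $k_a$, where

$$
q\ge8,\qquad k_1+k_2=q+1,\qquad k_1,k_2\ge q/4 .
$$

They seek the line $\theta=E_1\cap E_2$.

**Theorem 1.** *Suppose that $D(P\|Q_1\otimes Q_2)\le\Delta<\infty$, where $E_a$ has law $\lambda_{k_a}$ under $Q_a$. Consider a deterministic protocol with $R\ge1$ alternating messages and at most $2^B$ transcripts, after which a specified party outputs a line $v$. For every $x>0$,*

$$
P\{\sin\angle(v,\theta)\le e^{-x}\}\le\frac{CR}{x}\left(\frac B{q^2}+\frac{\Delta+\log q}{q}\right).
$$

**Remark 1.** *For independent uniform subspaces, $\Delta=0$. If $R=o(q/\log q)$, finding $\theta$ within $45$ degrees with constant probability then requires $RB=\Omega(q^2)$. Randomized protocols obey the same bound, by conditioning on their seeds.*

We use the Busemann–Straus–Grinberg inequality [16,17], in the form established for bounded Borel sets in [18]. Let $\mathsf v_k$ be the volume of the unit ball in $\mathbb R^k$. For every bounded Borel set $\mathcal K\subset\mathbb R^q$ and $1\le k<q$,

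$$
\int\left(\frac{\operatorname{vol}_k(\mathcal K\cap E)}{\mathsf v_k}\right)^qd\lambda_k(E)\le\left(\frac{\operatorname{vol}_q(\mathcal K)}{\mathsf v_q}\right)^k. \tag{3}
$$

**Lemma 1.** *If $\theta$ is a random line in a random $k$-dimensional subspace $E$, where $1\le k<q$, then*

$$
kD(P_\theta\|\sigma)\le q\,\mathrm E\,D(P_{\theta|E}\|\sigma_E)+D(P_E\|\lambda_k).
$$

**Proof of Lemma 1.** Let $\varphi$ be a bounded function on lines with $\int e^\varphi d\sigma=1$, and put $G(E)=\int e^{k\varphi/q}d\sigma_E$. Apply (3) to the star-shaped set with radial function $e^{\varphi/q}$. In polar coordinates it reads $\int G^qd\lambda_k\le1$. Two applications of Donsker–Varadhan give

$$
\frac kq\,\mathrm E\varphi(\theta)\le\mathrm E\,D(P_{\theta|E}\|\sigma_E)+\mathrm E\log G(E),\qquad q\,\mathrm E\log G(E)\le D(P_E\|\lambda_k).
$$

The supremum of $\mathrm E\varphi(\theta)$ over these $\varphi$ is $D(P_\theta\|\sigma)$. □

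**Proof of Theorem 1.** We show that neither party can know many more digits of $\theta$ than the other.

*Step 1. A planted model.* Define $\widetilde Q$ as follows. Draw $\theta\sim\sigma$, then draw $E_1,E_2$ independently and uniformly among the subspaces containing $\theta$. Finally, draw the $X_a$ independently from $Q_a(\cdot\mid E_a)$.

By the linear Blaschke–Petkantschin formula [23, Theorem 7.2.1], a standard Gaussian $(q-1)\times q$ matrix has a uniform kernel line $\theta$. Given $\theta$, its restriction to $\theta^\perp$ is a square standard Gaussian matrix $\Gamma$, reweighted by $|\det\Gamma|$. Split its rows into blocks of sizes $q-k_1$ and $q-k_2$. With the weight, the kernels of the blocks are independent and uniform. Without it, they have the planted law. For $Q=Q_1\otimes Q_2$, Jensen's inequality therefore gives

$$
\int\frac{dQ}{d\widetilde Q}\,dQ\le\frac{\mathrm E\det^2\Gamma}{(\mathrm E|\det\Gamma|)^2}=\prod_{j=1}^{q-1}\frac j{(\mathrm E\chi_j)^2}\le\prod_{j=1}^{q-1}\frac{j+1}j=q .
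$$

Here we used $\mathrm E\chi_j\,\mathrm E\chi_{j+1}=j$ and $\mathrm E\chi_{j+1}\le\sqrt{j+1}$. By (2), $D(P\|\widetilde Q)\le\kappa:=2\Delta+\log q$.

Under $\widetilde Q$, the subspace $E_a$ is uniform, the line $\theta$ given $X_a$ has law $\sigma_{E_a}$, and the inputs are independent given $\theta$. The chain rule thus yields, under $P$,

$$
D(P_{E_a}\|\lambda_{k_a})\le\kappa,\qquad\mathrm E\,D(P_{\theta|X_a}\|\sigma_{E_a})\le\kappa,\qquad I(X_1;X_2\mid\theta)\le\kappa. \tag{4}
$$

*Step 2. Two inequalities for a transcript.* Let $\Pi$ be the transcript after any fixed number of messages, and put

$$
\delta=\mathrm E\,D(P_{\theta|\Pi}\|\sigma),\qquad\delta_a=\mathrm E\,D(P_{\theta|X_a,\Pi}\|\sigma_{E_a}).
$$

Apply Lemma 1 conditionally on $\Pi$. Convexity of relative entropy, (4) and $H(\Pi)\le B$ give

$$
k_a\delta\le q\delta_a+B+\kappa. \tag{5}
$$

Next,

$$
\begin{aligned}
&I(\theta;\Pi\mid X_1)+I(\theta;\Pi\mid X_2)-I(\theta;\Pi)\\
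&\quad=\big[H(\Pi\mid X_1)+H(\Pi\mid X_2)-H(\Pi)\big]+\big[I(X_1;\Pi\mid\theta)-I(X_1;\Pi\mid X_2,\theta)\big].
\end{aligned}
$$

The first bracket is nonpositive by the chain rule, since each message is determined by its sender's input and the past. The second is at most $I(X_1;X_2\mid\theta)$. Moreover, $\delta\ge I(\theta;\Pi)$, and $\delta_a\le\kappa+I(\theta;\Pi\mid X_a)$ by (4). Hence

$$
\delta_1+\delta_2\le\delta+3\kappa. \tag{6}
$$

*Step 3. Progress per message.* Combining (5) and (6),

$$
\delta_2\le\frac{q-k_1}{k_1}\,\delta_1+\frac{B+\kappa}{k_1}+3\kappa .
$$

Since $q-k_1<k_2$, this and the symmetric inequality imply

$$
\left|\frac{\delta_1}{k_1}-\frac{\delta_2}{k_2}\right|\le\gamma:=\frac{16B}{q^2}+\frac{16\kappa}q .
$$

A message from party $a$ leaves $\delta_a$ unchanged. It therefore raises $\max_a\delta_a/k_a$ by at most $\gamma$. Initially this maximum is at most $\gamma$ by (4), so at the end it is at most $(R+1)\gamma$.

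*Step 4. The output.* For a fixed line $v$ and $\theta\sim\sigma_{E_a}$, the event $\sin\angle(v,\theta)\le e^{-x}$ has probability at most $e^{-(k_a-1)x}$. Indeed, projecting $v$ onto $E_a$ can only decrease the angle. The squared sine is then $\mathrm{Beta}((k_a-1)/2,1/2)$, which stochastically dominates $\mathrm{Beta}((k_a-1)/2,1)$. If party $a$ succeeds with probability $\pi$, data processing gives $\delta_a\ge\pi(k_a-1)x-\log2$. Step 3 completes the proof. □

### 3.2. The Oracle SVM

**Theorem 2.** *Assume (A1)–(A2), $1\le T\le q$ and $B\ge q\ell$. For every $(T,B)$-protocol and every $x\ge1$,*

$$
\Pr\left\{\|b-\hat\beta\|\le e^{-x}\frac q{NT\ell^3}\right\}\le\frac{CTB}{xq^2}+o(1),
$$

*where the $o(1)$ term is uniform in $m,T,B,x$ and the protocol.*

**Remark 2.** *Suppose that a method sends $O(mp)$ numbers per round, as in [6], each with $O(\ell)$ bits. If $mp\ell=o(q^2)$, then in a bounded number of rounds, including initialization, it misses $\hat\beta$ by at least $cq/(N\ell^3)$ with high probability. No choice of penalty, surrogate or local solver avoids this. The bound concerns agreement with $\hat\beta$. It does not prevent a method from attaining the larger statistical error $\sqrt{q/N}$.*

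The proof uses a family of modified SVMs. A *modification* is a tuple $\omega=(i,\tau,K,K_+)$, where $\tau\ge0$, $i\notin K$ and $K_+\subset K\subset\{1,\dots,N\}$. Put $\xi=\mathbf1+\tau\mathbf e_i$ and

$$
F_\omega(\beta)=\sum_{j\notin K}(\xi_j-z_j^{\mathrm T}\beta)_++\sum_{j\in K_+}(1-z_j^{\mathrm T}\beta).
$$

Thus one threshold is shifted and the losses in $K$ are linearized. The original problem has $\tau=0$ and $K=\emptyset$.

Consider disjoint index sets $M,V$ with $|M|=q$, $M\cap K=\emptyset$, $V\ne\emptyset$ and $V\cap K=K_+$. Define

$$
\beta=Z_M^{-1}\xi_M,\qquad\alpha=-(Z_M^{\mathrm T})^{-1}\sum_{j\in V}z_j .
$$

We say that $(M,V)$ *solves* $\omega$ if $\alpha\in(0,1)^M$ and the residual $\xi_j-z_j^{\mathrm T}\beta$ is positive on $V\setminus K$ and negative outside $M\cup V\cup K$. In that case, for every $d\in\mathbb R^q$,

$$
F_\omega(\beta+d)-F_\omega(\beta)\ge\sum_{j\in M}\big\{\alpha_jz_j^{\mathrm T}d+(-z_j^{\mathrm T}d)_+\big\}\ge\sum_{j\in M}\min(\alpha_j,1-\alpha_j)|z_j^{\mathrm T}d|. \tag{7}
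$$

Hence $\beta$ is the unique minimizer, and at most one pair solves $\omega$. When one does, write

$$
t=1/\|\beta\|,\qquad\nu=t\beta,\qquad z_j=u_j\nu+w_j\ \ (w_j\perp\nu),\qquad S=(\omega,M,V,\beta,\alpha,u).
$$

Let $W$ have rows $w_j^{\mathrm T}$, and let $\mu_\perp$ be the projection of $\mu$ onto $\nu^\perp$. Gaussian laws for the $w_j$ are understood on $\nu^\perp$.

Finally, divide the machines into two groups, with the master in the first, so that their sets of observations $\mathcal J_1,\mathcal J_2$ each have size at least $N/3$.

**Proof of Theorem 2.** We use Propositions 1 and 2, which are proved afterwards. The labels, irrelevant features and seeds are independent of $Z$, so we may fix them. The two groups then run a deterministic protocol with $2T$ alternating messages.

*Step 1. Moving along an edge.* Put $\rho=q/(NT\ell^3)$. Let $(M,V)$ solve the original problem, and let $i=\min M$. By (1) and Proposition 2(b), there is a power of two $\tau\in[N^{-7},N]$ for which

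$$
\beta=\hat\beta+\tau Z_M^{-1}\mathbf e_i\quad\text{satisfies}\quad2\rho\le\|\beta-\hat\beta\|<4\rho. \tag{8}
$$

This move changes each residual outside $M$ by at most $C\rho\sqrt\ell$. Let $K$ consist of the indices outside $M$ whose residual at $\hat\beta$ is at most this large in absolute value, and let $K_+=K\cap V$. Proposition 2(c) gives $|K|\le N\rho\ell=q/(T\ell^2)$.

The same pair $(M,V)$ now solves $\omega=(i,\tau,K,K_+)$, with solution $\beta$. The set $\Omega$ of modifications obeying these bounds on $\tau$ and $|K|$ satisfies

$$
\log|\Omega|\le C\{q/(T\ell)+\ell\}. \tag{9}
$$

Let $\mathcal G$ be the event that (1) and the conclusions of Proposition 2 used here hold, so that $\Pr(\mathcal G)\to1$. Let $P$ be the law of $(\omega,Z)$ given $\mathcal G$. Under $P_0$, let $\omega$ be uniform on $\Omega$ and independent of $Z$, which has its original law. If no pair solves $\omega$, give $S$ a dummy value. The chain rule yields

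$$
\mathrm E_P\,D\big(P(\cdot\mid S)\,\|\,P_0(\cdot\mid S)\big)\le D(P\|P_0)=\log|\Omega|-\log\Pr(\mathcal G). \tag{10}
$$

*Step 2. Separating the two groups.* Fix a value of $S$ that arises under $P$. Put $M_a=M\cap\mathcal J_a$, $V_a=V\cap\mathcal J_a$ and $d_a=|M_a\setminus\{i\}|$. The optimality condition says that

$$
g:=\sum_{j\in M_1}\alpha_jw_j+\sum_{j\in V_1}w_j=-\sum_{j\in M_2}\alpha_jw_j-\sum_{j\in V_2}w_j. \tag{11}
$$

Proposition 1(a) describes the remaining rows under $P_0$, given $(S,W_M,g)$. The rows in $V_1$ and in $V_2$ form independent Gaussian samples, each conditioned on the sum prescribed by (11). The rows outside $M\cup V$ are independent Gaussian vectors. We keep this conditional law and change the law of $(W_M,g)$ three times, applying (2) each time.

(i) Replace the law of $W_M$ by the standard Gaussian law. By Proposition 1(b), the integral in (2) is at most $Cq^6$.

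(ii) Given $W_M$, the vector $g$ is Gaussian with covariance $s^2\mathrm{Id}$, where $s^2=|V_1||V_2|/|V|\ge cN$. Replace its mean by zero. On $\mathcal G$, that mean has norm at most $2\sqrt q\|W_M\|\le Cq\sqrt\ell$. The integral is therefore at most $\exp(Cq^2\ell/N)\le C$.

(iii) Divide $W_{M_a}$ by $\varsigma_a>0$, where $\varsigma_a^2\sim\chi^2_{d_a}/d_a$ independently for $a=1,2$. For one block and a fixed $\varsigma$ with $|\varsigma^2-1|\le1/q$, the integral is at most $\{1-(\varsigma^2-1)^2\}^{-q^2/2}\le2$. Such values have probability at least $c/\sqrt q$. By convexity of $s\mapsto1/s$, the integral for the two mixtures is at most $Cq$.

Call the resulting law $Q$. Under $Q$, the variables $W_{M_1}$, $W_{M_2}$ and $g$ are independent. Consequently, the inputs $X_a=(w_j)_{j\in\mathcal J_a}$ are independent given $(S,g)$. By (9), (10), the three applications of (2) and the chain rule,

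$$
\mathrm E_P\,D\big(P(\cdot\mid S,g)\,\|\,Q(\cdot\mid S,g)\big)\le C\{q/(T\ell)+\ell\}. \tag{12}
$$

*Step 3. Identifying the subspaces.* Let $\Lambda$ multiply the component along $\nu$ by $t$ and fix $\nu^\perp$. On $\mathcal G$ we have $1/2<t<1$. Define

$$
E_a=\Lambda\ker Z_{M_a\setminus\{i\}}=\ker\big(\mathbf1\nu^{\mathrm T}+W_{M_a\setminus\{i\}}\big).
$$

The dimensions $k_a=q-d_a$ sum to $q+1$ and are at least $q/4$.

Under $Q(\cdot\mid S,g)$, and in an orthonormal basis beginning with $\nu$, the subspace $E_a$ is the kernel of $(\varsigma_a\mathbf1,\Gamma_a)$, where $\Gamma_a$ is standard Gaussian. The first column has an independent $\chi_{d_a}$ length. By invariance under rotations on the left, this kernel has the same law as that of a standard Gaussian $d_a\times q$ matrix. Thus $E_a\sim\lambda_{k_a}$.

*Step 4. Applying Theorem 1.* Under $P$, the line $\theta=E_1\cap E_2$ is spanned by $\Lambda(\beta-\hat\beta)$. Once $(S,g)$ is fixed, $X_a$ determines the data of group $a$, and the first group can output the line $v$ spanned by $\Lambda(\beta-b)$, or any line if this vector is zero. By (8),

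$$
\sin\angle(v,\theta)\le\frac{\|\Lambda(b-\hat\beta)\|}{\|\Lambda(\beta-\hat\beta)\|}\le\frac{\|b-\hat\beta\|}\rho .
$$

Apply Theorem 1 given $(S,g)$ and average using (12). This gives

$$
\Pr\{\|b-\hat\beta\|\le e^{-x}\rho\}\le\frac Cx\left(\frac{TB}{q^2}+\frac1\ell+\frac{T\ell}q\right)+\Pr(\mathcal G^c).
$$

Since $B\ge q\ell$, the theorem follows. □

**Proposition 1.** *Fix $\omega$, let $Z$ have its original law, and condition on the existence of a solving pair and on $S$.*

*(a) Given also $W_M$, the $w_j$ with $j\in V$ are standard Gaussian vectors conditioned to have sum $-W_M^{\mathrm T}\alpha$. Independently, those outside $M\cup V$ are independent $\mathcal N(\mu_\perp,\mathrm{Id})$ vectors.*

*(b) If $\|\mu_\perp\|\le q^{-1/2}$ and $|V|\ge cN$, then the density $f$ of $W_M$ with respect to the standard Gaussian law $\mathsf G$ satisfies $\int f^2d\mathsf G\le Cq^6$.*

The first condition in (b) holds whenever $\|\beta-\beta_0\|\le q^{-1/2}$, since $\beta_0=b_0\mu$ with $b_0>1$, as shown below.

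**Proof of Proposition 1.** Fix $(M,V)$. Before conditioning, the following are independent: $Z_M$, the sum $s=\sum_Vz_j$, the centered rows $(z_j-s/|V|)_{j\in V}$, and the other rows.

Replacing $s$ by $\alpha$ contributes the Jacobian $|\det Z_M|$. Next, $d\beta=-Z_M^{-1}(dZ_M)\beta$. By the coarea formula, replacing $Z_M$ by $(\beta,W_M)$ contributes $|\det Z_M|\,\|\beta\|^{-q}$. For given $\beta$, the event that $(M,V)$ solves $\omega$ restricts only $\alpha$ and the components along $\nu$. These include $u_M=t\xi_M$ and $s^{\mathrm T}\nu=-\alpha^{\mathrm T}u_M$, neither of which involves $W_M$.

This proves (a). Collecting the factors that involve $W_M$ also gives

$$
f\propto Ye^\Psi,\qquad Y=\frac{\det^2Z_M}{\mathrm E_{\mathsf G}\det^2Z_M},\qquad\Psi=(\mathbf1-\alpha)^{\mathrm T}W_M\mu_\perp-\frac{\|W_M^{\mathrm T}\alpha\|^2}{2|V|}.
$$

Under $\mathsf G$, we have $\det^2Z_M=\|u_M\|^2\det^2\Gamma$. Here $\Gamma$ is the square Gaussian matrix of order $q-1$ obtained by projecting the columns of $W_M$ onto $u_M^\perp$. Therefore

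$$
\mathrm E_{\mathsf G}Y^4=\prod_{j=1}^{q-1}(1+2/j)(1+4/j)(1+6/j)\le q^{12}.
$$

Also $\mathrm E_{\mathsf G}e^{4\Psi}\le\exp(8q\|\mu_\perp\|^2)\le e^8$. Hence $\mathrm E_{\mathsf G}(Ye^\Psi)^2\le Cq^6$.

It remains to bound the normalizing constant. The law $Yd\mathsf G$ is symmetric, so the linear part of $\Psi$ has mean zero. Under this law, $\Gamma$ is rotation invariant and homogeneity gives $\mathrm E\|\Gamma\|_F^2=(q-1)(q+1)$. The component of $W_M$ along $u_M$ remains an independent standard Gaussian vector. Thus $\mathrm E\|W_M^{\mathrm T}\alpha\|^2\le q(q+1)$, and Jensen's inequality gives

$$
\mathrm E_{\mathsf G}Ye^\Psi\ge\exp\{-q(q+1)/(2|V|)\}\ge c.\qquad\square
$$

**Proposition 2.** *Assume (A1)–(A2), and let $\eta=\eta_N>0$ be deterministic. Then $\beta_0=b_0\mu$ for an absolute constant $b_0\in(1,2)$. With high probability, uniformly in $\eta$, a pair $(M,V)$ solves the original problem and the following hold.*

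*(a) $\|\hat\beta-\beta_0\|=o(q^{-1/2})$, $|V\cap\mathcal J_a|\ge cN$, and $0.3q\le|M\cap\mathcal J_a|\le0.7q$.*

*(b) $\|Z_M^{-1}\|\le N^5$. For $d=Z_M^{-1}\mathbf e_{\min M}$ and all $j\notin M$, we have $|z_j^{\mathrm T}d|\le C\sqrt\ell\,\|d\|$.*

*(c) At most $N\eta\ell^{1/4}$ indices $j\notin M$ have $|1-z_j^{\mathrm T}\hat\beta|\le\eta$.*

*(d) $\min(\alpha_j,1-\alpha_j)\ge1/N$ for all $j\in M$.*

**Proof of Proposition 2.** (a) Let $L=\mathrm EF/N$, and let $\Phi,\phi$ be the standard normal distribution function and density. Then

$$
\nabla L(\mu/t)=-\{\Phi(t-1)-\phi(t-1)\}\mu .
$$

The coefficient changes sign between $t=1/2$ and $t=1$, which gives $b_0$. The Hessian of $L$ is the density of $z^{\mathrm T}\beta$ at $1$, multiplied by

$$
(t\nu+\mu_\perp)(t\nu+\mu_\perp)^{\mathrm T}+\mathrm{Id}-\nu\nu^{\mathrm T}.
$$

It is at least $c\,\mathrm{Id}$ on $U=\{\beta:\|\beta-\beta_0\|\le1/2\}$. Symmetrization and contraction give

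$$
\mathrm E\sup_{\|d\|\le r}\big|(F/N-L)(\beta_0+d)-(F/N-L)(\beta_0)\big|\le Cr\sqrt{q/N}.
$$

By convexity, every minimizer is within $O_P(\sqrt{q/N})=o_P(q^{-1/2})$ of $\beta_0$. By (1), all its residuals differ from those at $\beta_0$ by $o_P(1)$. The law of large numbers then gives at least $cN$ positive residuals in each group.

The polyhedral function $F$ has a minimizer at which $q$ independent rows have zero residual, and almost surely no further residual vanishes. Optimality gives $\alpha\in[0,1]^M$. For each fixed pair with $V\ne\emptyset$, the vector $\alpha$ has a density, so almost surely it avoids the boundary. Thus a solving pair exists. By exchangeability, $M$ is a uniform $q$-subset, and Chebyshev's inequality gives the last assertion of (a).

(b) If $W_M$ is standard Gaussian, the singular values of $Z_M=(t\mathbf1,W_M)$ are distributed as those of

$$
\Gamma\operatorname{diag}(t\sqrt q/\|\Gamma\mathbf e_1\|,1,\dots,1),
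$$

where $\Gamma$ is standard Gaussian of order $q$. Its smallest singular value satisfies $\Pr\{s_{\min}(\Gamma)\le\epsilon\}\le C\epsilon\sqrt q$ [24]. Hence the event $\|Z_M^{-1}\|>N^5$ has $\mathsf G$-probability at most $q^{-8}$. Proposition 1(b) and Cauchy–Schwarz bound its true conditional probability by $C/q$.

By (1) and (a), $\max_j|u_j|\le C\sqrt\ell$ and $\|W_M^{\mathrm T}\alpha\|/|V|\le1$. Proposition 1(a) shows that, given $(S,W_M)$, each $w_j^{\mathrm T}d/\|d\|$ with $j\notin M$ is normal, with absolute mean and variance at most one. A union bound completes (b).

(c) Condition on $(M,V,Z_M,\alpha)$, with $1/2<t<1$ and $|V|\ge2$. Outside $M\cup V$, each $u_j$ is $\mathcal N(\mu^{\mathrm T}\nu,1)$ conditioned to exceed $t$, so it has a bounded density.

For $j\in V$, the variables $\zeta_j=t-u_j$ have an exchangeable log-concave law on a simplex. Their common mean $\bar\zeta$ is at least $t$, since $\sum_Vu_j=-t\sum_M\alpha_j<0$. The survival function $\bar G$ of $\zeta_j$ is log-concave. Jensen's inequality gives $\log\bar G(\bar\zeta)\ge\mathrm E\log\bar G(\zeta_j)=-1$. Concavity and $\bar G(0)=1$ then imply $\Pr(\zeta_j\le\eta)\le\eta/\bar\zeta$.

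The residuals are $(t-u_j)/t$. The conditional expectation of the count is thus at most $CN\eta$, and Markov's inequality proves (c).

(d) Given $(M,V,Z_M)$, the density of $\alpha$ on $(0,1)^M$ is proportional to

$$
\exp\left\{-\frac{\|Z_M^{\mathrm T}\alpha+|V|\mu\|^2}{2|V|}\right\}\psi\left(t+\frac{t\,\mathbf1^{\mathrm T}\alpha}{|V|}\right).
$$

Here $\psi(s)$ is the probability that $|V|$ independent standard normal variables, after subtraction of their average, are all below $s$. This function increases. Since the Gaussian density decreases along rays, $\psi(s)/s^{|V|-1}$ decreases. Hence $0\le(\log\psi)'(s)\le|V|/s$.

By (1), every partial derivative of the log-density is at most $4q^2/|V|+C\sqrt\ell+1$ in absolute value. Each $\alpha_j$ therefore has conditional density at most $C\sqrt\ell$, and (d) fails with probability $O(q\sqrt\ell/N)+o(1)$. □

## 4. Protocols That Attain the Bounds

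We combine three familiar devices: smoothing, the preprocessing idea of Portnoy and Koenker [25], and iterative refinement [26]. Put $h=C_0q\ell/N$ and $h_1=C_1h\sqrt\ell$, for sufficiently large constants $C_0,C_1$. Define $F_h$ by replacing $r_+$ in $F$ with $(r+h)^2/(4h)$ whenever $|r|<h$.

**Algorithm 1: Approximating the oracle SVM.**

1. Run gradient descent on $F_h$ from zero for $O(\ell^2)$ rounds, sending $O(\ell)$ bits per number. Call the result $b^{(1)}$.
2. Each machine sends its rows with $|1-z_j^{\mathrm T}b^{(1)}|\le2h_1$, and the sum of its rows with residual above $2h_1$, to precision $N^{-20}$. The master identifies $M$.
3. The machines send an approximation $\widetilde Z$ to $Z_M$. Starting from zero, iterate $b\leftarrow b+\widetilde Z^{-1}(\mathbf1-Z_Mb)$, exchanging rounded residuals and increments.

The protocol stops if it would exceed its budget.

**Theorem 3.** *Assume (A1)–(A2) and $\ell^3\le T\le q$.*

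*(a) If $B\ge mq\ell^4$, a $(T,B)$-protocol has $\|b-\hat\beta\|\le Cq\ell/N$ with high probability.*

*(b) If $B\ge(q^2+mq)\ell^4$, a $(T,B)$-protocol has $\|b-\hat\beta\|\le\exp(-cTB/q^2)$ with high probability.*

**Proof of Theorem 3.** We analyze the three stages in order.

*Step 1. Smoothing.* For a class of sets of VC dimension $O(q)$, the relative deviation inequalities [27] give, with high probability and simultaneously for all its members $A$,

$$
\tfrac12N\Pr(z\in A)-Cq\ell\le\#\{j:z_j\in A\}\le2N\Pr(z\in A)+Cq\ell. \tag{13}
$$

The density of $z^{\mathrm T}\beta$ on $[1/2,3/2]$ is bounded uniformly in $\beta$. Thus, for every $\beta$ and $h\le s\le1/2$, at most $CNs$ residuals lie in $[-s,s]$.

For $\beta\in U$ and a unit vector $d$, the conditional law of $z^{\mathrm T}d$, given a value of $z^{\mathrm T}\beta$ near $1$, is Gaussian with second moment bounded below. Hence $\Pr\{|1-z^{\mathrm T}\beta|<h,\ |z^{\mathrm T}d|\ge c\}\ge ch$. Almost everywhere,

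$$
\nabla^2F_h(\beta)=\frac1{2h}\sum_{j:\,|1-z_j^{\mathrm T}\beta|<h}z_jz_j^{\mathrm T}.
$$

By (1) and (13), $F_h$ is $CN\ell$-smooth everywhere and $cN$-strongly convex on $U$. Also $0\le F_h-F\le CNh^2$. Its minimizer $\beta_h$ on $U$ therefore satisfies $cN\|\beta_h-\hat\beta\|^2\le CNh^2$, so

$$
\|\beta_h-\hat\beta\|\le C_2h. \tag{14}
$$

In particular, $\beta_h$ is interior to $U$ and is the unique global minimizer.

Convexity along rays gives $\nabla F_h(\beta)^{\mathrm T}(\beta-\beta_h)\ge cN\|\beta-\beta_h\|^2$ whenever $\|\beta-\beta_h\|\le4$. By co-coercivity, a gradient step of size $1/(CN\ell)$ contracts the squared distance by a factor $1-c/\ell$. Thus $O(\ell^2)$ rounds and $O(mq\ell^3)$ bits give $\|b^{(1)}-\beta_h\|\le N^{-2}$, including rounding errors. This proves (a).

*Step 2. Finding the margin set.* Partition the indices into $A$, $A_+$ and $A_-$, according to whether the residual at $\beta_h$ lies in $[-h_1,h_1]$, above it or below it. Let $\widetilde F$ and $\widetilde F_h$ be obtained from $F$ and $F_h$ by using the linear loss on $A_+$ and zero loss on $A_-$. For a fixed partition, these functions depend only on $\Xi=(Z_A,\sum_{A_+}z_j)$.

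The function $F_h$ has a unique minimizer inducing this partition exactly when $\widetilde F_h$ does, because the two convex functions agree near such a point. Given $\Xi$, this event therefore restricts the other rows only through their components along the minimizer of $\widetilde F_h$. Conditionally, their orthogonal components remain Gaussian with covariance at most $\mathrm{Id}$. Their means have norm at most $\max\{1,\|\sum_{A_+}z_j\|/|A_+|\}$. This is bounded with high probability, by (1) and $|A_+|\ge cN$.

Let $\tilde\beta$, chosen as a function of $\Xi$, minimize $\widetilde F$ on the ball of radius $C_2h$ about $\beta_h$. A Gaussian union bound and $\max_j|z_j^{\mathrm T}\beta_h|\le C\sqrt\ell$ give

$$
\max_{j\notin A}|z_j^{\mathrm T}(\tilde\beta-\beta_h)|\le Ch\sqrt\ell<h_1 .
$$

By (14), $F(\tilde\beta)=\widetilde F(\tilde\beta)\le\widetilde F(\hat\beta)\le F(\hat\beta)$. Hence $\tilde\beta=\hat\beta$. It follows that $M\subset A$ and that the residuals outside $A$ have the same signs at $\beta_h$ and $\hat\beta$.

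Stage 2 therefore transmits every row of $M$ and linearizes all untransmitted rows correctly. It sends $O(q\ell^{3/2})$ rows, and $O(q^2\ell^{5/2}+mq\ell)$ bits in total. By (7) and Proposition 2(b,d), the resulting loss exceeds its minimum by at least $N^{-6}\|\beta-\hat\beta\|$. Rounding changes it by at most $N^{-18}$ on $\|\beta\|\le3$. The master thus locates $\hat\beta$ within $2N^{-12}$. By Proposition 2(c), every residual outside $M$ exceeds $N^{-2}$ in absolute value, so the master identifies $M$ and can announce it.

*Step 3. Refinement.* Let $k=\lfloor cB/q^2\rfloor$. Since $\|Z_M^{-1}\|\le N^5$ and $k\ge\ell$, sending $O(q^2k)$ bits ensures that

$$
\|\mathrm{Id}-\widetilde Z^{-1}Z_M\|\le2^{-k-2},\qquad\|\widetilde Z^{-1}\|\le2N^5 .
$$

If the current error is at most $\epsilon$, each residual in $M$ is at most $2\sqrt q\,\epsilon$ in absolute value. Round the residuals and the increment to precision $\epsilon2^{-k}N^{-7}$. This costs $O(qk)$ bits and leaves an error of at most $2^{-k}\epsilon$. At least $T/2$ rounds remain for these steps, and they cost $O(q^2k)$ bits because $T\le q$. Taking $c$ small enough proves (b). □

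Let $\varepsilon^*(T,B)$ be the infimum of the errors that a $(T,B)$-protocol can achieve with probability at least $1/2$.

**Corollary 1.** *Assume (A1)–(A2), $\ell^3\le T\le q$ and $N$ sufficiently large. Then*

$$
\begin{aligned}
\frac{cq}{NT\ell^3}&\le\varepsilon^*(T,B)\le\frac{Cq\ell}N&&\text{if }mq\ell^4\le B\le cq^2/T,\\
e^{-CTB/q^2}&\le\varepsilon^*(T,B)\le e^{-cTB/q^2}&&\text{if }B\ge(q^2+mq)\ell^4 .
\end{aligned}
$$

**Proof of Corollary 1.** The upper bounds are Theorem 3. For the lower bounds, apply Theorem 2 with $x=1$ in the first case and with $x$ a large multiple of $TB/q^2$ in the second. In the second case, the exponential absorbs the factor $q/(NT\ell^3)$. □

**Remark 3.** *Step 1 reproduces the smoothed pooled estimator $\beta_h$ to any fixed inverse-polynomial accuracy with $O(\ell^2)$ rounds and $O(mq\ell^3)$ bits. By Theorem 2, reproducing $\hat\beta$ even to accuracy $1/N$ in that many rounds requires $\Omega(q^2/\ell^2)$ bits. When $m\le q^{1-c}$, leaving the hinge loss unsmoothed therefore raises the cost of this task by a polynomial factor.*

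## 5. Conclusions

In the Gaussian model (A1)–(A2), fitted without intercept, polylogarithmically many rounds and about $mq$ bits bring a distributed SVM within about $q/N$ of the pooled oracle estimator. With polylogarithmically many rounds, no protocol improves this by a polynomial factor until it spends about $q^2$ bits, which is roughly the cost of transmitting all observations on the margin. In the high-budget range of Corollary 1, iterative refinement obtains the optimal number of digits up to a constant factor.

For polynomially many rounds, our bounds leave a factor of about $T$ in the first range and do not determine the error for budgets between $q^2/T$ and $q^2$. We have not treated a fitted intercept or the case $q\ge\sqrt N$.
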